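# Minimax-Optimal Learning in Multi-Player Resource-Sharing Games with Fair Reward Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated game in which each of $m$ players picks $r$ of $n$ resources per time slot, and the random reward of a resource is split equally among its users. The first player has bandit feedback and wants to maximize their worst-case time-average expected reward. Wijewardena and Neely showed how to come within $\mathcal O(\log(T)/\sqrt T)$ of the optimum in $T$ slots. Under the same sub-Gaussian assumption, we reduce this gap to order
$$\min\Big\{r,\frac{n-r}{m}\Big\}\sqrt{\frac{n/r+m+\log\frac{n}{n-r}}{T}},$$
plus an initialization term of order $1/T$. A lower bound matches this rate up to a universal constant for all $n$, $r$ and $m$. For rewards in $[0,1]$, we remove the term $m$ under the square root, and the resulting bound is optimal at every horizon when $r\le n/2$.

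## I. Introduction

We study the resource-sharing game of Wijewardena and Neely [1], which has $m\ge2$ players and $n\ge2$ resources. In slot $t\in\{1,2,\dots\}$, resource $k$ carries a reward $W_k(t)\ge0$. The vectors $W(t)$ are i.i.d. over time with unknown mean $E$, and their entries may be dependent. Before $W(t)$ is drawn, the players simultaneously choose $r$ resources each, where $1\le r<n$. (If $r=n$, there is nothing to decide.) Each reward is split equally among the players who chose it. Player 1 then sees the reward and the number of users of every resource in their own set $\mathcal A_1(t)$.

We use one of two assumptions.

- **A1:** Each $W_k(t)-E_k$ is 1-sub-Gaussian. No bound on $C=\max_kE_k$ is known.
- **A2:** Each $W_k(t)$ lies in $[0,1]$.

Assumption A1 is the setting of [1], and A2 implies A1.

### A. Time Average Expected Reward

Put $d=n-r$ and $M=(m-1)r$. Let $X_k(t)$ be the number of opponents on resource $k$, which we call its load. The possible load vectors form the set
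$$\mathcal J=\Big\{x\in\{0,\dots,m-1\}^n:\sum_kx_k=M\Big\}.$$
A policy draws $\mathcal A_1(t)$ from a distribution determined by player 1's history $\mathcal H(t)$. The probabilities $p_k(t)=\mathbb P\{k\in\mathcal A_1(t)\mid\mathcal H(t)\}$ form a point of $\Delta_{n,r}=\{p\in[0,1]^n:\sum_kp_k=r\}$. Conversely, Madow's sampling [2] produces an $r$-element set with any prescribed inclusion probabilities in $\Delta_{n,r}$. The time-average expected reward is
$$R(T)=\frac1T\sum_{t=1}^T\mathbb E\Big\{\sum_k\frac{E_kp_k(t)}{1+X_k(t)}\Big\}.$$

### B. Worst-Case Time Average Expected Reward

Following [1], define
$$f^{\rm worst}(p)=\min_{x\in\mathcal J}\sum_k\frac{E_kp_k}{1+x_k},\qquad R^{\rm worst}(T)=\frac1T\sum_{t=1}^T\mathbb E\{f^{\rm worst}(p(t))\}.$$
Then $R(T)\ge R^{\rm worst}(T)$, whatever the opponents do. The benchmark is $f^{\rm worst,*}=\max_{p\in\Delta_{n,r}}f^{\rm worst}(p)$. We write $\operatorname{gap}(p)=f^{\rm worst,*}-f^{\rm worst}(p)$.

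### C. Related work

The closest result, and the best we know for this problem, is Theorem 1 of [1]. It combines upper confidence bounds with projected gradient steps. With step sizes $1/\sqrt t$ and confidence parameters $1/t$, it gives
$$f^{\rm worst,*}-R^{\rm worst}(T)=\mathcal O\Big(\frac{n\log T+nC^2+nrC+n^2}{\sqrt T}\Big).$$
This bound does not depend on $m$, and no lower bound accompanies it.

Without opponents, the problem is a linear semi-bandit. For bounded rewards, Zimmert, Luo and Wei [3] obtain average regret of order $\sqrt{nr/T}$ when $r\le n/2$, and $d\sqrt{\log(n/d)/T}$ otherwise. They show that both rates are optimal in the adversarial setting. Ye et al. [4] come within logarithmic factors of these rates with an index policy. Both analyses rely on a linear objective, whereas $f^{\rm worst}$ is a minimum of unknown linear functions.

Optimism has been applied to concave objectives by Agrawal and Devanur [5], and to matrix games by O'Donoghue, Lattimore and Osband [6]. Their bounds contain logarithms of $T$. Recent work on matrix games obtains polylogarithmic regret with instance-dependent constants [7], [8]. That regret is measured against the opponent's actual play, so it does not bound the worst-case value of the strategies used.

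We borrow several ideas. Playing a maximin strategy of an optimistic game comes from [6]. Avoiding $\log T$ by bounding the expected shortfall of an index is the idea of the MOSS algorithm of Audibert and Bubeck [9]. Our implicit index for bounded rewards is in the spirit of kl-UCB++ [10]. Treating frequently chosen resources as almost fully observed has a precedent in [3]. The first lower bound uses the change-of-measure method of [11].

### D. Background on Resource-Sharing Games

The one-slot game is a congestion game in the sense of Rosenthal [12]. Finding the most harmful load vector is a separable convex allocation problem [13]. For known $E$, explicit maximin strategies in some cases with two or three players appear in [1]. Our analysis instead uses inequalities that hold at every saddle point, for every $m$ and $r$.

### E. Contributions

Define
$$\kappa=\min\{r,d/m\},\qquad \Lambda_1=\frac nr+m+\log\frac nd,\qquad \Lambda_2=\frac nr+\log\frac nd .$$

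1. Under A1, we achieve a gap of order $\kappa\sqrt{\Lambda_1/T}+\kappa nC/(rT)$ without knowing $T$ or $C$. The leading term involves neither $\log T$ nor $C$, and it never exceeds $\sqrt{3nr/T}$.
2. We prove that $\kappa\sqrt{\Lambda_1/T}$ is the minimax rate, up to a universal constant, for all $n,r,m$.
3. Under A2, we achieve order $\kappa\min\{1,\sqrt{\Lambda_2/T}\}$. This is optimal for all $m$ and $T$ when $r\le n/2$.

For $r\le n/2$ and long horizons, the minimax rates are as follows.

| | $mr\le n$ | $mr\ge n$ |
|---|---|---|
| A1 | $\sqrt{nr/T}$ | $n/\sqrt{mT}$ |
| A2 | $\sqrt{nr/T}$ | $n^{3/2}/(m\sqrt{rT})$ |

In crowded games, the optimal gap is therefore smaller than the optimal regret of the linear problem.

### F. Notation

We write $[z]_+=\max\{z,0\}$, and $F\circ p$ is the entrywise product. The relation $a\lesssim b$ means $a\le cb$ for a universal constant $c$. Logarithms are natural.

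## II. Bandit Algorithm

We first define the indices and prove the facts about the game that the analysis needs. We then state the algorithm.

Divide time into frames $\{\tau+1,\dots,2\tau\}$ for $\tau=1,2,4,\dots$. Let $\Lambda=\Lambda_1$ under A1, and $\Lambda=\Lambda_2$ under A2. In both cases $\Lambda\ge n/r+r/n\ge2$. In frame $\tau$, set
$$\epsilon=\sqrt{\Lambda/\tau},\qquad \beta(N)=\epsilon^{-1/2}N^{-3/4},\qquad \rho(N)=2\epsilon(\tau/N)^{3/4}\,\mathbf 1\{N<\tau/2\}.$$
Let $\bar E_k(N)$ be the average of the first $N$ observations of resource $k$. Its index is
$$U_k(N)=\begin{cases}\bar E_k(N)+\beta(N)&\text{under A1},\\ \max\{u\in[0,1]:u\le\bar E_k(N)+u^{3/4}\beta(N)\}&\text{under A2}.\end{cases}\tag{1}$$
In both cases $U_k(N)>0$ and $\bar E_k(N)\le U_k(N)\le\bar E_k(N)+\beta(N)$.

Choices are made before rewards are drawn, so the successive observations of a fixed resource are i.i.d. For the analysis, we extend each sequence by fresh samples after slot $T$.

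**Lemma 1.** Fix a frame and a resource $k$. Put $o_k(N)=[U_k(N)-E_k-5\epsilon]_+$.

(a) The shortfall $\zeta_k=\sup_N[E_k-U_k(N)]_+$ satisfies $\mathbb E\zeta_k\lesssim\epsilon$.

(b) Under A1, $\sum_N\mathbb E\,o_k(N)\lesssim1/\epsilon$. Under A2, $\sum_N\mathbb E\{o_k(N)/U_k(N)\}\lesssim1/\epsilon$.

(c) There is a random variable $\xi_k\ge0$ with $\mathbb E\xi_k\lesssim\epsilon d/n$ such that, for all $N$,
$$o_k(N)\le2\rho(N)+\xi_k,\qquad [E_k-U_k(N)-5\epsilon]_+\le\rho(N)+\xi_k .$$

*Proof:* See Appendix A. ∎

Next we allow fractional loads. Let $\omega$ be the piecewise linear function with $\omega(i)=1/(1+i)$ at the nonnegative integers. It is convex and decreasing. On $[i,i+1]$ it has slope $-\sigma_i$, where $\sigma_i=1/((i+1)(i+2))$, and its values lie in $[1/(i+2),1/(i+1)]$. Hence, for $u\in[i,i+1]$,
$$\tfrac12\omega(u)^2\le\sigma_i\le2\omega(u)^2,\qquad \frac{u}{u+2}\,\omega(u)\le u\sigma_i\le\omega(u).\tag{2}$$
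It follows that $u\omega(u)$ is nondecreasing and that $1/\omega$ has slope at least $1/2$. With the convexity of $1/(1+u)$, this gives
$$\frac1{1+u}\le\omega(u)\le\frac1{1+u/2}.\tag{3}$$

Let $\mathcal X=\{x\in[0,m-1]^n:\sum_kx_k=M\}$. For $y\in\mathbb R_+^n$, define
$$\Phi(y)=\min_{x\in\mathcal X}\sum_ky_k\omega(x_k).$$
The objective is affine on the intersection of $\mathcal X$ with any integer unit cube, and that intersection has integer vertices. So the minimum is attained in $\mathcal J$, and $f^{\rm worst}(p)=\Phi(E\circ p)$.

For scalar $y\ge0$, put $\phi_\mu(y)=\min_{0\le u\le m-1}\{y\omega(u)+\mu u\}$. Since $\omega$ is decreasing, the constraint $\sum_kx_k=M$ can be relaxed to $\sum_kx_k\le M$. Linear programming duality then gives
$$\Phi(y)=\max_{\mu\ge0}\Big\{\sum_k\phi_\mu(y_k)-\mu M\Big\}.\tag{4}$$
Moreover, $x\in\mathcal X$ attains $\Phi(y)$ if and only if, for some $\mu\ge0$, every $x_k$ attains $\phi_\mu(y_k)$. For such a pair, write $w_k=\omega(x_k)$. Taking one-sided derivatives and using (2) gives
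$$x_k>0\ \Longrightarrow\ \mu x_k\le y_kw_k\ \text{ and }\ \mu\le2y_kw_k^2,\tag{5}$$
$$x_k<m-1\ \Longrightarrow\ \mu\ge\tfrac12y_kw_k^2.\tag{6}$$

For $F,B\in\mathbb R^n_+$, the *game $(F,B)$* has payoff $\sum_kp_k(F_k\omega(x_k)+B_k)$, maximized over $p\in\Delta_{n,r}$ and minimized over $x\in\mathcal X$. By the minimax theorem, every maximizer of $\Phi(F\circ p)+B^\top p$ belongs to a saddle point $(p,x)$. At a saddle point we write $w_k=\omega(x_k)$ and $q_k=p_kw_k$. Thus $q_k$ is player 1's expected share of resource $k$. Optimality of $p$ gives
$$p_i>0,\ p_j<1\ \Longrightarrow\ F_iw_i+B_i\ge F_jw_j+B_j.\tag{7}$$

**Lemma 2.** Let $(p,x)$ be a saddle point of the game $(F,B)$.

(a) If $F_kw_k>B_k$, then $q_k\le5/m$.

(b) If $p_j>0$, $x_j>0$ and $B_j=0$, then $F_kw_k\le2w_j\max\{F_j,F_k\}$ for every $k$.

*Proof:* Let $\mu$ be a multiplier for $y=F\circ p$.

(a) If $x_k\ge(m-1)p_k$, then (3) gives $q_k\le2/(m+1)$.

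Otherwise, since $\sum_ix_i=(m-1)\sum_ip_i$, some $j$ has $x_j>(m-1)p_j$. Then $p_k>0$, $x_k<m-1$, $p_j<1$ and $x_j>0$. Hence
$$\tfrac12F_kp_kw_k^2\ \le_{(a)}\ \mu\ \le_{(b)}\ \frac{F_jw_j}{m-1}\ \le_{(c)}\ \frac{2F_kw_k}{m-1},$$
where (a) is (6), (b) follows from (5) and the choice of $j$, and (c) follows from (7) and $B_k<F_kw_k$. Therefore $q_k\le\min\{1,4/(m-1)\}\le5/m$.

(b) If $x_k=m-1$, then $w_k\le w_j$. If $p_k<1$, then (7) gives $F_kw_k\le F_jw_j$. In the remaining case, (5) and (6) give $\frac12F_kw_k^2\le\mu\le2F_jw_j^2$, so $F_kw_k\le2w_j\sqrt{F_jF_k}$. ∎

When the mean rewards change, the opponents change their loads. The next lemma bounds the resulting loss using only the shares before the change.

**Lemma 3.** Let $(p,x)$ be a saddle point of the game $(F,B)$, and let $G\in\mathbb R_+^n$. There is $z\in[0,1]^n$ with $\sum_kz_k\le d$ such that
$$\Phi(F\circ p)-\Phi(G\circ p)\le\frac1mp^\top(F-G)+2\sum_kz_kq_k[F_k-G_k]_+ .$$

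*Proof:* Put $y=F\circ p$ and $y'=G\circ p$. Let $\mu$ be a multiplier for $y$, and let $x'\in\mathcal J$ attain $\Phi(y')$. Set
$$w'_k=\frac1{1+x_k'},\qquad z_k=\frac{m-1-x'_k}{m}.$$
Then $\sum_kz_k=(m-1)d/m$ and $(1-z_k)w'_k=1/m$. We have
$$\Phi(y)-\Phi(y')=\sum_ke_k,\qquad e_k=\phi_\mu(y_k)-y'_kw'_k-\mu x'_k.$$
The definition of $\phi_\mu$ gives $e_k\le w'_k(y_k-y'_k)$. If $y_k\le y'_k$, this is at most $(y_k-y'_k)/m$.

Suppose $y_k>y'_k$. Then also
$$e_k\le\phi_\mu(y_k)-\phi_\mu(y'_k)\ \le_{(a)}\ \Big(1-\frac{y'_k}{y_k}\Big)\phi_\mu(y_k)\ \le_{(b)}\ 2w_k(y_k-y'_k),$$
where (a) holds since $\phi_\mu$ is concave with $\phi_\mu(0)=0$, and (b) follows from (5). Averaging the two bounds with weights $1-z_k$ and $z_k$ gives $e_k\le(1/m+2z_kw_k)(y_k-y_k')$. Summing over $k$ completes the proof. ∎

From now on, fix a saddle point $(p^*,x^*)$ of the true game $(E,0)$, with associated vectors $w^*$ and $q^*$.

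**Lemma 4.** Let $(p,x)$ be a saddle point of a game $(U,B)$, and let $\eta\ge0$. Put $o_k=[U_k-E_k-\eta]_+$ and $u_k=[E_k-U_k-\eta]_+$. Then
$$\operatorname{gap}(p)\le22\kappa\eta+3\sum_k(q_ko_k+q_k^*u_k)+4B^\top p-B^\top p^*.\tag{8}$$
In particular, $\operatorname{gap}(p)\le22\kappa C$ for every $p\in\Delta_{n,r}$.

*Proof:* Since $p$ maximizes $\Phi(U\circ p)+B^\top p$,
$$\operatorname{gap}(p)\le[\Phi(U\circ p)-\Phi(E\circ p)]+[\Phi(E\circ p^*)-\Phi(U\circ p^*)]+B^\top(p-p^*).$$
Apply Lemma 3 to the two brackets, obtaining vectors $z$ and $z^*$. The linear terms add up to $(p-p^*)^\top(U-E)/m$. Therefore
$$\operatorname{gap}(p)\le\sum_ka_k[U_k-E_k]_++\sum_ka_k^*[E_k-U_k]_++B^\top(p-p^*),$$
where
$$a_k=\frac{[p_k-p_k^*]_+}m+2z_kq_k,\qquad a_k^*=\frac{[p_k^*-p_k]_+}m+2z^*_kq^*_k.$$
Since $w_k,w_k^*\ge1/m$, we have $a_k\le3q_k$ and $a_k^*\le3q_k^*$.

A resource with $U_kw_k\le B_k$ contributes at most $3q_kU_k\le3p_kB_k$ to the first sum. Over the other resources, Lemma 2(a) and $\sum_k[p_k-p_k^*]_+\le d$ give
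$$\sum a_k\le\min\{3r,11d/m\}\le11\kappa.$$
These resources therefore contribute at most $11\kappa\eta+3\sum_kq_ko_k$.

Only resources with $E_k>0$ contribute to the second sum. Lemma 2(a) applies to all of them, so that sum is at most $11\kappa\eta+3\sum_kq_k^*u_k$. This proves (8).

For the last claim, take $U=B=0$ and $\eta=C$. Every $p$ is then a maximizer. ∎

Let $\mathcal S$ be a fixed set of $\min\{n,7d\}$ resources with the smallest means. It is used only in the analysis. Errors outside $\mathcal S$ turn out to have weight of order $1/m$.

**Lemma 5.** In the setting of Lemma 4, suppose that $B$ has at most $2d$ nonzero entries, and that $B=0$ if $n\le7d$. Then:

(a) $w_k^*\le4/m$ for every $k\notin\mathcal S$ with $E_k>0$.

(b) $\sum_{k\notin\mathcal S}q_ko_k\le\frac{16}m\sum_{k=1}^np_ko_k$.

(c) If $U\in(0,1]^n$, then $U_kw_k\le4n/(d+mr)$ for every $k$.

*Proof:* **Case 1: $n>7d$.** Call $k$ *light* if $x_k<(m-1)/2$. Every other resource has $w_k\le1/\lceil m/2\rceil\le2/m$.

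Since $\sum_k(m-1-x_k)=(m-1)d$, at most $2d$ resources are light. Since $\sum_k(1-p_k)=d$, at most $2d$ have $p_k<1/2$. So at least $d$ resources $j\in\mathcal S$ are not light and satisfy $p_j\ge1/2$ and $B_j=0$. For each such $j$, Lemma 2(b) gives
$$U_kw_k\le\frac4m\max\{U_j,U_k\}\quad\text{for all }k.\tag{9}$$
This proves (c), because $d+mr\le mn$. The same argument in the game $(E,0)$ proves (a), because $E_j\le E_k$ for $j\in\mathcal S$ and $k\notin\mathcal S$.

For (b), choose such a $j$ with the smallest $o_j$. Then $d\,o_j\le2\sum_{i\in\mathcal S}p_io_i$. If $k\notin\mathcal S$ and $o_k>0$, then $U_j\le E_j+\eta+o_j\le U_k+o_j$. Multiplying (9) by $o_k/U_k\le1$ gives $w_ko_k\le\frac4m(o_k+o_j)$. Use this for the light resources and $w_k\le2/m$ for the rest:
$$\sum_{k\notin\mathcal S}q_ko_k\le\frac4m\sum_{k\notin\mathcal S}p_ko_k+\frac{8d}mo_j\le\frac{16}m\sum_{k=1}^np_ko_k.$$

**Case 2: $n\le7d$.** Only (c) needs proof. We find $j$ with $p_j>0$ and $x_j\ge M/n$. Let $\mu$ be a multiplier for $U\circ p$. If $\mu>0$, a resource of maximum load has $p_j>0$ by (5). If $\mu=0$, any $j$ with $p_j>0$ has $x_j=m-1$ by (6).

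By (3), $w_j\le2n/(n+M)=2n/(d+mr)$. Lemma 2(b) now gives (c). ∎

Let $n_k(t)$ be the number of observations of resource $k$ before slot $t$.

> **Algorithm 1: Optimistic maximin play with a bonus for lagging resources**
>
> 1. In the first $\lceil n/r\rceil$ slots, choose sets that together cover all resources.
> 2. In each later slot $t$, using the parameters of the frame containing $t$:
>    - Compute $U_k=U_k(n_k(t))$ from (1).
>    - Set $B_k=\frac{12}m\rho(n_k(t))$ if $n>7d$, and $B_k=0$ otherwise.
>    - Find $p(t)\in\arg\max_{p\in\Delta_{n,r}}\{\Phi(U\circ p)+B^\top p\}$.
>    - Draw $\mathcal A_1(t)$ from $p(t)$ by Madow's sampling and record the rewards.

By (4), the maximization is a linear program with $2n+1$ variables and $\mathcal O(nm)$ constraints. It maximizes $\sum_k(s_k+B_kp_k)-\mu M$ subject to $p\in\Delta_{n,r}$, $\mu\ge0$, and
$$s_k\le \frac{U_kp_k}{1+i}+\mu i\qquad\text{for all }k\text{ and }i\in\{0,\dots,m-1\}.$$

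### A. Analysis of the Algorithm

**Theorem 1.** For all $m\ge2$, $1\le r<n$ and $T\ge1$, Algorithm 1 satisfies the following.

(a) Under A1,
$$f^{\rm worst,*}-R^{\rm worst}(T)\lesssim\kappa\sqrt{\frac{\Lambda_1}T}+\frac{\kappa nC}{rT}.$$

(b) Under A2,
$$f^{\rm worst,*}-R^{\rm worst}(T)\lesssim\kappa\min\Big\{1,\sqrt{\frac{\Lambda_2}T}\Big\}.$$

*Proof:* Fix a frame $\tau<T$. Let $\mathcal I$ be the set of its slots that come after the initialization and are at most $T$. We will show that
$$\sum_{t\in\mathcal I}\mathbb E\{\operatorname{gap}(p(t))\}\lesssim\kappa\epsilon\tau.\tag{10}$$

Call $k$ *lagging* if $n_k(\tau+1)<\tau/2$. Each slot omits $d$ resources, so at most $2d$ resources are lagging. Only these can have $\rho(n_k(t))>0$ during the frame. Hence Lemma 5 applies.

Lemma 4 with $\eta=5\epsilon$ gives, for $t\in\mathcal I$,
$$\operatorname{gap}(p(t))\le110\kappa\epsilon+3\sum_{k\in\mathcal S}q_k^*\zeta_k+3\sum_{k\in\mathcal S}q_ko_k+J(t),\tag{11}$$
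$$J(t)=3\sum_{k\notin\mathcal S}(q_ko_k+q_k^*u_k)+4B^\top p-B^\top p^*.$$
Here $p,q,o,u,B$ are evaluated in slot $t$. We bound the last three terms of (11) in turn.

**Underestimates in $\mathcal S$.** The vector $q^*$ is deterministic, and $\zeta_k=0$ when $E_k=0$. By Lemma 2(a), the other weights $q_k^*$ with $k\in\mathcal S$ sum to at most $\min\{r,35d/m\}$. Lemma 1(a) therefore bounds the expected contribution by a constant times $\kappa\epsilon$ per slot.

**Overestimates in $\mathcal S$.** Let $\psi(N)\ge0$ depend only on $N$ and the first $N$ observations of resource $k$. Conditioning on $\mathcal H(t)$ gives
$$\mathbb E\sum_{t\in\mathcal I}p_k(t)\psi(n_k(t))=\mathbb E\sum_{t\in\mathcal I}\mathbf 1\{k\in\mathcal A_1(t)\}\psi(n_k(t))\le\sum_N\mathbb E\psi(N).\tag{12}$$
Under A1, use $q_k\le p_k$, (12) and Lemma 1(b). The expected contribution of the frame is at most a constant times
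$$\frac d\epsilon=\frac{d}{\Lambda_1}\epsilon\tau\le\kappa\epsilon\tau,$$
since $\Lambda_1\ge\max\{d/r,m\}=d/\kappa$.

Under A2, Lemma 5(c) gives $q_ko_k\le\frac{4n}{d+mr}\,p_ko_k/U_k$. By (12) and Lemma 1(b), the expected contribution is at most a constant times
$$\frac{nd}{(d+mr)\epsilon}\le\frac{rd}{d+mr}\,\epsilon\tau\le\kappa\epsilon\tau,$$
since $\Lambda_2\ge n/r$.

**The term $J(t)$.** This term is zero if $n\le7d$. Otherwise $\kappa=d/m$. Write $\rho_k=\rho(n_k(t))$. Lemma 5(a), Lemma 5(b), Lemma 1(c) and the definition of $B$ give
$$\begin{aligned}J(t)&\le\frac1m\sum_k\big[48p_k(2\rho_k+\xi_k)+12p_k^*(\rho_k+\xi_k)+48p_k\rho_k-12p_k^*\rho_k\big]\\&\le\frac{144}m\sum_kp_k\rho_k+\frac{60}m\sum_k\xi_k.\end{aligned}$$
The last term has expectation $\lesssim\epsilon d/m$. For the other term, use the equality in (12) and the bound on the number of lagging resources:
$$\mathbb E\sum_{t\in\mathcal I}\sum_kp_k(t)\rho(n_k(t))\le2d\sum_{N\le\tau}2\epsilon(\tau/N)^{3/4}\le16d\epsilon\tau.$$
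This proves (10).

Since $\epsilon\tau=\sqrt{\Lambda\tau}$, the sum of (10) over the frames is $\lesssim\kappa\sqrt{\Lambda T}$. By Lemma 4, the initialization costs at most $22\kappa C\lceil n/r\rceil$. Dividing by $T$ proves (a). For (b), also use $C\le1$, $n/r\le\Lambda_2$, and the bound $\operatorname{gap}(p)\le22\kappa$. ∎

## III. Lower Bounds

In this section the opponents repeat fixed choices, so the observed loads carry no information. Rewards of different resources are independent. The policy may know $T$.

**Theorem 2.** Fix $m\ge2$, $1\le r<n$, $T\ge1$ and any policy.

(a) Some reward distribution satisfying A1, with $C\le m$, gives
$$f^{\rm worst,*}-R^{\rm worst}(T)\gtrsim\kappa\min\{1,\sqrt{\Lambda_1/T}\}.$$

(b) Some reward distribution satisfying A2 gives
$$f^{\rm worst,*}-R^{\rm worst}(T)\gtrsim\kappa\min\{1,\sqrt{n/(rT)}\}.$$

Together, Theorems 1 and 2 determine the minimax rates. For any $C_0\ge m$ and $T\ge\max\{\Lambda_1,nC_0^2/r\}$,
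$$\inf_{\text{policies}}\ \sup_{\text{A1},\ C\le C_0}\big(f^{\rm worst,*}-R^{\rm worst}(T)\big)=\Theta\big(\kappa\sqrt{\Lambda_1/T}\big),$$
with universal constants. Under A2 with $r\le n/2$, the minimax gap is $\Theta(\kappa\min\{1,\sqrt{n/(rT)}\})$ for every $T$.

We prove Theorem 2 with two constructions. Each contains a *reservoir* of resources with known constant rewards, which fixes the opponents' cost of moving load.

### A. The terms $n/r$ and $m$

Set
$$h=\min\{M,r+\lfloor d/2\rfloor\},\qquad K=\min\{M,\lceil d/2\rceil\},\qquad s=\big\lfloor\lceil d/2\rceil/K\big\rfloor.$$
Then $\max\{r,K\}\le h\le M$, $h+Ks\le n$ and $K/(m-1)\ge\kappa/2$. Also $hs\ge\max\{r,d/4\}\ge n/5$.

Take $\lambda,\alpha\in(0,1/4]$ such that
$$\frac\alpha\lambda\le\frac M{4h},\qquad T\alpha^2\le\lambda s(m-1).\tag{13}$$
Put $\delta=\min\{\lambda,\alpha\}$ and $g=\alpha/(m-1)$.

The reservoir consists of $h$ resources with constant reward $Q=\lambda/\omega(M/h)$. Every other resource has Bernoulli rewards. It is either *good*, with mean $\lambda+\alpha$, or *bad*, with mean $\lambda-\delta$.

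**Lemma 6.** Suppose at most $K$ resources are good, and let $\chi(u)=\min\{1,12\delta u/g\}$. For every $p\in\Delta_{n,r}$,
$$\text{(a)}\ \operatorname{gap}(p)\ge\delta\sum_{k\text{ bad}}p_k,\qquad\text{(b)}\ \operatorname{gap}(p)\ge4g\sum_{k\text{ good}}\Big(\frac1{48}-\chi(p_k)\Big).$$

*Proof:* See Appendix B. ∎

Form $K$ disjoint groups of $s$ resources outside the reservoir. Independently for each group, with probability $1/2$ all its members are bad. Otherwise one uniformly chosen member is good and the rest are bad. Ungrouped resources outside the reservoir are bad. Write the prior average of $f^{\rm worst,*}-R^{\rm worst}(T)$ as $\gamma gK$.

For a grouped resource $k$, let $\mathbb P_k^0$ be the law of the history given that its whole group is bad. Let $\mathbb P_k^1$ be the law given that $k$ is good. Put $\nu_k=\frac1T\sum_t\mathbb E_k^0p_k(t)$, and let $\bar\nu$ be the average of these $Ks$ numbers. Lemma 6(a) gives $\gamma gK\ge\delta Ks\bar\nu/2$, so
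$$\bar\nu\le\frac{2\gamma g}{\delta s}.\tag{14}$$

The relative entropy of Bernoulli laws satisfies $\operatorname{kl}(a,b)\le(a-b)^2/(b(1-b))$. Hence
$$D:=\operatorname{kl}(\lambda-\delta,\lambda+\alpha)\le\frac{8\alpha^2}{\lambda+\alpha}\le\frac{8\alpha\delta}\lambda.$$
Given the states of the other groups, the two laws differ only in resource $k$. The chain rule and convexity of relative entropy give $\operatorname{KL}(\mathbb P_k^0\|\mathbb P_k^1)\le T\nu_kD$. Since $0\le\chi\le1$, Pinsker's inequality yields
$$\frac1T\sum_t\mathbb E_k^1\chi(p_k(t))\le\frac{12\delta\nu_k}g+\sqrt{T\nu_kD/2}.$$
By Jensen's inequality, (13) and (14), the average of the right side over $k$ is at most $24\gamma+\sqrt{8\gamma}$.

Each grouped resource is good with probability $1/(2s)$. Lemma 6(b) therefore gives
$$\gamma/2\ge1/48-24\gamma-\sqrt{8\gamma}.$$
This forces $\gamma\ge10^{-5}$. So some instance has a gap $\gtrsim gK\ge\alpha\kappa/2$.

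We use two choices of parameters, both of which satisfy (13).

- Take $\lambda=h/(4M)$ and $\alpha=\frac1{16}\min\{1,\sqrt{n/(rT)}\}$. Here $\lambda s(m-1)\ge n/(20r)$. By (3), $Q\le1/2$, so A2 holds. This proves Theorem 2(b).
- Take $\lambda=1/4$ and $\alpha=\frac1{16}\min\{1,\sqrt{m/T}\}$. Then $Q\le m/4$ and A1 holds. This gives a lower bound of order $\kappa\min\{1,\sqrt{m/T}\}$.

If $n/d<(128m^2)^2$, then $\log(n/d)\le7m$, and these two bounds already prove Theorem 2(a).

### B. The term $\log(n/d)$

Assume $n/d\ge(128m^2)^2$, so that $\kappa=d/m$. Put
$$\alpha=\tfrac15\min\{1,\sqrt{\log(n/d)/T}\}.$$
The reservoir now has $(m-1)d$ resources with constant reward $m-1$. From the others, form $K=4md$ groups of size $s=\lfloor(n-(m-1)d)/K\rfloor$. Then $s-1\ge n/(8md)$.

Independently in each group, choose one *low* resource uniformly. Each reward outside the reservoir equals $m-1$ plus a Bernoulli variable. That variable has mean $1/2-\alpha$ for low resources and $1/2$ otherwise. Thus A1 holds and $C\le m$.

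Let $x\in\mathcal J$ put load $m-2$ on the reservoir and $m-1$ elsewhere. Let $p^\circ$ equal $1-1/(4m)$ on low resources and $1$ elsewhere. Then $p^\circ\in\Delta_{n,r}$, and $E_kp_k^\circ\ge m-1$ for all $k$, with equality on the reservoir. So every $x_k$ attains $\phi_{1/m}(E_kp^\circ_k)$, and $x$ attains $\Phi(E\circ p^\circ)$.

The quantity $E_k/(1+x_k)$ equals $(m-1/2-\alpha)/m$ on low resources and is at least $(m-1/2)/m$ elsewhere. Hence, for every $p\in\Delta_{n,r}$,
$$\operatorname{gap}(p)\ge\sum_k\frac{E_k(p_k^\circ-p_k)}{1+x_k}\ge\frac\alpha m\Big(d-\sum_{k\text{ low}}(1-p_k)\Big).\tag{15}$$

Fix $t\le T$. Let $\pi_k$ be the posterior probability that $k$ is low, given all rewards before slot $t$, including the unobserved ones. Let $L_k$ be the likelihood ratio of the rewards of $k$ for Bernoulli mean $1/2-\alpha$ against $1/2$. Then $\pi_k=L_k/\sum_jL_j$, where the sum is over the group of $k$.

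Write $\mathbb E_0$ for expectation when all the Bernoulli means are $1/2$. The rewards of the group have density $\frac1s\sum_jL_j$ with respect to this law. Therefore
$$\mathbb E\pi_k^2=\frac1s\mathbb E_0\frac{L_k^2}{\sum_jL_j}\ \le_{(a)}\ \frac{\mathbb E_0\{L_k^2\}\,\mathbb E_0\{L_k^{-1}\}}{s(s-1)}\ \le_{(b)}\ \frac{e^{12T\alpha^2}}{s(s-1)}.$$
Here (a) uses independence and $1/\sum_jL_j\le(s-1)^{-2}\sum_{j\ne k}L_j^{-1}$. For (b), the two moments equal $(1+4\alpha^2)^{t-1}$ and $(1-4\alpha^2)^{-(t-1)}$.

Since $e^{12T\alpha^2}\le\sqrt{n/d}$, we obtain
$$\sum_k\mathbb E\pi_k^2\le\frac{32m^2d^2}{n}\sqrt{n/d}\le\frac d4.$$
Given the past rewards, $p(t)$ is independent of the positions of the low resources. Also $\sum_k(1-p_k(t))^2\le d$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{k\text{ low}}(1-p_k(t))=\mathbb E\sum_k\pi_k(1-p_k(t))\le d/2.$$
By (15), the prior average of the gap is at least $\alpha\kappa/2$ in every slot. Together with Section III-A, this proves Theorem 2(a). ∎

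## IV. Conclusions

We determined the minimax rate for worst-case learning in the resource-sharing game with sub-Gaussian rewards, jointly in $n$, $r$, $m$ and $T$. The factor $\log T$ in [1] is unnecessary, and the optimal gap shrinks with $m$ once the game is crowded. The algorithm solves one linear program per slot, which costs more than the gradient step of [1].

For rewards in $[0,1]$, our bounds match whenever $r/n$ is bounded away from one. As $r/n\to1$, they differ by a factor of order at most $\sqrt{\log(n/(n-r))}$. We leave that case open.

## Appendix A: Proof of Lemma 1

We begin with a standard peeling bound. Let $Y(N)$ be the average of the first $N$ terms of an i.i.d. sequence with $\mathbb Ee^{\theta Z}\le e^{v\theta^2/2}$ for all $\theta\ge0$. Then, for $H>0$ and $a\ge1/2$,
$$\mathbb E\sup_N\Big[Y(N)-a\sqrt{v/H}\,\max\{1,H/N\}^{3/4}\Big]_+\lesssim\sqrt{v/H}\,e^{-a^2/4}.\tag{16}$$

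To prove this, fix $b>0$. The process $\exp(bNY(N)/v-Nb^2/(2v))$ is a nonnegative supermartingale. Its maximal inequality gives $\mathbb P\{\sup_{N\ge N_0}Y(N)>b\}\le e^{-N_0b^2/(2v)}$. Integrating this tail,
$$\mathbb E\sup_{N\ge N_0}[Y(N)-b]_+\le\sqrt{\pi v/(2N_0)}\;e^{-N_0b^2/(2v)}.$$
Let block $0$ be $N\ge H/2$, and let block $i\ge1$ be $2^{-i-1}H\le N<2^{-i}H$. On block $i$, take $N_0=2^{-i-1}H$ and $b=2^{3i/4}a\sqrt{v/H}$. The total is at most
$$\sqrt{\pi v/H}\sum_{i\ge0}2^{i/2}\exp(-a^22^{i/2}/4),$$
which proves (16).

Now omit the subscript $k$, and let $Y(N)=\bar E(N)-E$.

**(a)** Under A1, apply (16) to $-Y$ with $v=a=1$ and $H=\epsilon^{-2}$. The threshold in (16) is at most $\epsilon+\beta(N)$, so $\mathbb E\zeta\lesssim\epsilon$.

Under A2, we may assume $E>0$. If $U(N)<E$, then $u=(U(N)+E)/2\ge E/2$ violates the inequality in (1). Hence
$$\tfrac12(E-U(N))=E-u<-Y(N)-\tfrac12E^{3/4}\beta(N).$$
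Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $W^2\le W$, we have $\mathbb Ee^{-\theta(W-E)}\le e^{E\theta^2/2}$ for $\theta\ge0$. Apply (16) to $-Y$ with $v=E$, $a=1/2$ and $H=E/\epsilon^2$. The threshold is at most $\frac12\epsilon+\frac12E^{3/4}\beta(N)$, and the claim follows.

**(b)** We use three elementary bounds:
$$[Y-\epsilon]_+\le Y^4/\epsilon^3,\qquad\sum_{N\le H}N^{-3/4}\le4H^{1/4},\qquad\sum_{N>H}N^{-2}\le2/H.$$

Under A1, let $H=\epsilon^{-2}$. For $N\le H$, we have $\mathbb E\,o(N)\le N^{-1/2}+\beta(N)\le2\beta(N)$. These terms sum to at most $8/\epsilon$. For $N>H$, we have $o(N)\le[Y(N)-\epsilon]_+$ and $\mathbb EY(N)^4\le16/N^2$. These terms sum to at most $32/\epsilon$.

Under A2, let $v=E+\epsilon$ and $H=v/\epsilon^2$. Whenever $o(N)>0$, the index $U=U(N)$ satisfies $U\ge v$ and $U-E\le Y(N)+U^{3/4}\beta(N)$. Since the reward has variance at most $v$,
$$\sum_{N\le H}\mathbb E\frac{o(N)}{U(N)}\le\sum_{N\le H}\big((vN)^{-1/2}+v^{-1/4}\beta(N)\big)\le\frac6\epsilon.$$
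For $N>H$ and $o(N)>0$, concavity and $v\ge\epsilon$ give
$$U^{3/4}\beta(N)\le\epsilon(U/v)^{3/4}\le\epsilon+\tfrac34(U-v).$$
So $U-E\le4Y(N)+\epsilon$, and $o(N)/U\le4[Y(N)-\epsilon]_+/v$. Since $Nv\ge1$,
$$\mathbb EY(N)^4\le3v^2/N^2+v/N^3\le4v^2/N^2.$$
The terms with $N>H$ therefore sum to at most $32/\epsilon$.

**(c)** Define
$$\xi=\sup_N\big[|Y(N)|-2\epsilon\max\{1,\tau/N\}^{3/4}\big]_+.$$
Apply (16) to $Y$ and $-Y$ with $v=1$, $H=\tau$ and $a=2\sqrt\Lambda$. This gives $\mathbb E\xi\lesssim\tau^{-1/2}e^{-\Lambda}\le\epsilon d/n$.

By definition, $|Y(N)|\le4\epsilon+\rho(N)+\xi$. Since $\Lambda\ge2$, also $\beta(N)=\epsilon(\tau/(\Lambda N))^{3/4}\le\epsilon+\rho(N)$. Both inequalities follow from $\bar E(N)\le U(N)\le\bar E(N)+\beta(N)$. ∎

## Appendix B: Proof of Lemma 6

Write $\bar x=M/h\in[1,m-1]$, and let $K'\le K$ be the number of good resources. From (13) and $h\ge\max\{r,K\}$,
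$$\alpha/\lambda\le(m-1)/4,\qquad K\alpha/\lambda\le M/4.\tag{17}$$

**(a)** Let $p'$ agree with $p$ on good resources, vanish on bad resources, and spread the remaining mass evenly over the reservoir. Since $h\ge r$, we have $p'\in\Delta_{n,r}$.

By convexity, some $x\in\mathcal X$ attaining $\Phi(E\circ p')$ is constant on the reservoir. That constant is at most $\bar x$. Against $x$, a unit of mass therefore earns at least $\lambda$ on the reservoir and at most $\lambda-\delta$ on a bad resource. Hence
$$f^{\rm worst}(p)\le f^{\rm worst}(p')-\delta\sum_{k\text{ bad}}p_k,$$
which proves (a).

**(b)** We first show that
$$f^{\rm worst,*}\ge\lambda r+K'g/6.\tag{18}$$
Put $z=1+\alpha/\lambda$, $\mu_0=\lambda/(3(m-1))$ and $b=z/(3(m-1))$. By (17) and $K\le M$, we have $b\le1$ and $Kb\le r$. Let $\tilde p$ equal $r/h$ on the reservoir, $b$ on good resources, and zero elsewhere.

Choose an integer $i\le m-2$ with $\bar x\in[i,i+1]$, and set $\mu=Qr\sigma_i/h$. Then $\bar x$ attains $\phi_\mu(Qr/h)$, so
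$$h\phi_\mu(Qr/h)-\mu M=\lambda r.$$
Since $r/h=\bar x/(m-1)$ and $\bar x\ge1$, (2) gives $\mu\ge\mu_0$. A good resource has $E_k\tilde p_k=\mu_0z^2$. By (3) and the arithmetic-geometric mean inequality,
$$\phi_\mu(\mu_0z^2)\ge\min_{u\ge0}\Big\{\frac{\mu_0z^2}{1+u}+\mu_0u\Big\}\ge\mu_0(2z-1)=\lambda b+g/3.$$
Thus (4) gives $\Phi(E\circ\tilde p)\ge\lambda(r+K'b)+K'g/3$. Multiplying $\tilde p$ by $r/(r+K'b)\in[1/2,1]$ produces a point of $\Delta_{n,r}$. Since $\Phi$ is positively homogeneous, (18) follows.

Next we bound $f^{\rm worst}(p)$ from above. For each good $k$, choose $\theta_k\in\{1/48,1\}$ and put load $2\theta_k\alpha/\lambda$ on it. By (17), these loads are feasible and their total $\ell$ is at most $M/2$. Spread the remaining load evenly over the reservoir.

Since $u\omega(u)$ is nondecreasing, a unit of mass on the reservoir earns at most $\lambda/(1-\ell/M)\le\lambda+2\lambda\ell/M$. The reservoir holds mass at most $r$. Its total earnings in excess of $\lambda$ per unit are therefore at most $4g\sum_{k\text{ good}}\theta_k$.

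A unit of mass on a bad resource earns at most $\lambda$. By (3), a unit on a good resource earns at most
$$\lambda+\frac{(1-\theta_k)\alpha}{1+\theta_k\alpha/\lambda}.$$
This equals $\lambda$ if $\theta_k=1$, and it is at most $\lambda+48\delta$ if $\theta_k=1/48$. Taking the better choice for each $k$ gives
$$f^{\rm worst}(p)\le\lambda r+\sum_{k\text{ good}}\min\Big\{4g,\ \frac g{12}+48\delta p_k\Big\}\le\lambda r+\sum_{k\text{ good}}\Big(\frac g{12}+4g\chi(p_k)\Big).$$
Subtracting this from (18) proves (b). ∎
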